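# Sharp resample sizes for bootstrapping the Hausdorff distance of random polytopes

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $K_n$ be the convex hull of $n$ independent uniform points in a convex body $K\subset\mathbb R^d$, with $d\ge2$ fixed. Qi and Zarepour proposed estimating the law of the Hausdorff error at sample size $m$ by resampling $m$ points uniformly from $K_n$. They proved consistency for polygons when $m=o(n/\log n)$, and for a class of smooth planar bodies when $m=o(n^{2/3})$. We find the exact range of validity in every dimension, among sequences with $m\to\infty$ and $m\le n$. The scheme is consistent for a polytope if and only if $m=o(n)$, and for a body with $C^2$ boundary of positive curvature if and only if $m=o(n/(\log n)^{(d-1)/2})$. It is consistent for all convex bodies if and only if $m=o(n/(\log n)^{d-1})$, and the convergence is then uniform in $K$. For large $m\le n$, the worst-case mean absolute error of the bootstrap distribution function has exact order $\min\{1,(m(\log m)^{d-1}/n)^{1/d}\}$. These results need no limit law for the Hausdorff distance.

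*Keywords:* Convex hull; random polytope; bootstrap; Hausdorff distance; anti-concentration

2020 Mathematics Subject Classification: Primary 62G09. Secondary 60D05; 62G20; 52A22

## 1. Introduction

The convex hull of a uniform sample is the maximum likelihood estimator of its convex support. A quantile of the Hausdorff error turns this estimator into a confidence region. The law of the error depends on the corners and curvature of the unknown support, which makes resampling attractive. This paper determines how large the resample may be.

Throughout, $K\subset\mathbb R^d$ ($d\ge2$) is a compact convex set with nonempty interior, $|A|$ is the volume of a set $A$, and $H$ is the Hausdorff distance. We call $K$ *smooth* if its boundary is $C^2$ with positive Gaussian curvature. The sample $S_n=\{X_i\}_{i=1}^n$ is i.i.d. uniform on $K$, and $K_n=\operatorname{conv}(S_n)$. Given $S_n$, the resample $S^*_{n,m}$ consists of $m$ i.i.d. uniform points of $K_n$, and its hull is $K^*_{n,m}$. We always assume $d+1\le m\le n$.

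Following Qi and Zarepour (2019), we consider two statistics,
$$H^{\rm I}=H(K,K^*_{n,m}),\qquad H^{\rm II}=H(K_n,K^*_{n,m}).$$
Only the second can be computed from data. Let $G^{\rm I}_{n,m}$ and $G^{\rm II}_{n,m}$ be their distribution functions given $S_n$, and let $G_m$ be the distribution function of $H(K,K_m)$. Put
$$R^{\bullet}_{n,m}(K)=\sup_t \mathrm E\,|G^{\bullet}_{n,m}(t)-G_m(t)|,\qquad \bullet\in\{{\rm I},{\rm II}\}.$$
For a sequence $m=m(n)\to\infty$, *consistency* of type I or II means that the corresponding error tends to zero. The function $G_m$ is continuous by Proposition 3.1. A finite grid of its quantiles therefore shows that consistency is equivalent to $\sup_t|G^\bullet_{n,m}(t)-G_m(t)|\to0$ in probability. When the normalized Hausdorff distance has a continuous limit law, this is the convergence studied by Qi and Zarepour.

Our conditions for type II consistency compare with theirs as follows.

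| Underlying set | Qi and Zarepour ($d=2$, sufficient) | This paper ($d\ge2$, necessary and sufficient) |
|---|---|---|
| A polytope | $m=o(n/\log n)$ | $m=o(n)$ |
| A smooth body | $m=o(n^{2/3})$, with further curvature conditions | $m=o(n/(\log n)^{(d-1)/2})$ |
| All convex bodies | not treated | $m=o(n/(\log n)^{d-1})$ |

The error bounds involve the quantities
$$a=\frac{d-1}{d+1},\qquad \beta=\Big(\frac{m(\log m)^{(d-1)/2}}{n}\Big)^{2/(d+1)},\qquad \theta=\Big(\frac{m(\log m)^{d-1}}{n}\Big)^{1/d}.$$
Note that $\beta=(m/n)^{1-a}(\log m)^a\le\theta$. Whether $\beta$ or $\theta$ tends to zero is unaffected if $\log m$ is replaced by $\log n$, as one sees by treating $m\le\sqrt n$ separately.

## 2. Preliminaries

Bräker et al. (1998) found the limit law of $H(K,K_n)$ in the plane, for polygons and for smooth bodies satisfying additional curvature conditions. Brunel (2019) gave rates of convergence in higher dimensions. Sonnleitner (2025) proved a Gumbel limit for points sampled from a smooth boundary with the optimal density. For interior points with $d\ge3$, he refers to work in preparation by Calka and Yukich. For related frontier estimators at a fixed point, consistent bootstraps were constructed by Kneip et al. (2008).

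The closest results to ours are Theorems 5.1–5.4 of Qi and Zarepour (2019). Their proofs compare the resample with an independent sample $S'_m$ from $K$ on the event $S'_m\subset K_n$, and this requires $m|K\setminus K_n|\to0$ in probability. We keep their independent sample. However, we only require it to share its highest empty cap with the resample.

We use the following inequality of Brunel (2020), which is Theorem 4 in the preprint version. There are $c_1,c_2,c_3>0$, depending only on $d$, such that for every convex body $K$, every $n\ge1$ and every $x>0$,
$$\mathrm P\Big(\frac{|K\setminus K_n|}{|K|}>c_1n^{-2/(d+1)}+\frac xn\Big)\le c_2e^{-c_3x}.\tag{2.1}$$

Several other ideas are borrowed. The use of anti-concentration in place of a limit law follows Chernozhukov et al. (2014), and Proposition 3.1 plays the role that the inequality of Nazarov (2003) plays for Gaussian maxima. Counting facets through their empty caps goes back to Rényi and Sulanke (1963). Baire category arguments for random polytopes appear in Bárány and Larman (1988).

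Section 3 proves a density bound and a coupling estimate. Section 4 applies them to arbitrary convex bodies. Section 5 establishes the three exact thresholds and the worst-case rate, and Section 6 gives an application. Standard facts are collected in the appendices.

## 3. The highest empty cap

### 3.1. Notation

The errors $R^\bullet_{n,m}$ are invariant under dilation, so we take $|K|=1$ except in Section 5.3. The positive constants $c,C$ may change from line to line. They depend only on $d$ unless stated otherwise. We write $\|\cdot\|_j$ for the $L^j$ norm, $\mathbb S$ for the unit sphere, $B(x,r)$ for a closed ball and $h_K$ for the support function.

For $u\in\mathbb S$ and a finite nonempty set $\sigma\subset K$, define
$$Q(u,t)=\{x\in K:\langle x,u\rangle>h_K(u)-t\},\qquad V(u,t)=|Q(u,t)|,$$
$$\xi_\sigma(u)=h_K(u)-\max_{x\in\sigma}\langle x,u\rangle .$$
Write $\xi_n$ and $\xi^*$ when $\sigma$ is $S_n$ and $S^*_{n,m}$, respectively. Then
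$$H(K,\operatorname{conv}\sigma)=\max_u\xi_\sigma(u),\qquad H^{\rm II}=\max_u\,(\xi^*(u)-\xi_n(u))\le H^{\rm I}.$$
Let $W_k=\max_uV(u,\xi_k(u))$ be the largest volume of a cap missed by $k$ uniform points. Lemma B.1 gives
$$\mathrm P(kW_k\ge x)\le C(k+1)^de^{-x/3},\qquad \|kW_k\|_j\le C(\log(k+1)+j)\quad(j\ge1).\tag{3.1}$$

For a closed nonempty set $U\subset\mathbb S$, let $M_U(\sigma)=\max_U\xi_\sigma$, and let $u_U(\sigma)$ be the lexicographically first maximizer. Put
$$\Gamma_U(\sigma)=Q(u_U(\sigma),M_U(\sigma)),\qquad \Gamma_U(\emptyset)=K.$$
We omit the subscript when $U=\mathbb S$. Adding points can only decrease $\xi_\sigma$. This gives the following *stability property*: if $\sigma\subset\tau$ and $\tau$ misses $\Gamma_U(\sigma)$, then $\sigma$ and $\tau$ have the same $M_U$, $u_U$ and $\Gamma_U$.

Finally, $S'_m=\{X'_i\}_{i=1}^m$ is a uniform sample from $K$ independent of $S_n$, and $H'=M(S'_m)$.

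### 3.2. A density bound

**Proposition 3.1.** *For every convex body $K$ of volume one, all $0<t<t'$ and all $v>0$,*
$$\mathrm P\big(t<H'\le t',\ v/2<|\Gamma(S'_m)|\le v\big)\le 2d^2mv\,\log(t'/t)\,\mathrm P(W_{m-1}>v/2).\tag{3.2}$$
*In particular, $\log H'$ has a density bounded by $C\log m$.*

*Proof. Step 1: The gradient.* The function
$$f(x_1,\dots,x_m)=\max_u\min_i\,(h_K(u)-\langle x_i,u\rangle)$$
is Lipschitz. At a point of differentiability, let $u$ be a maximizer and let $I$ be the set of indices attaining the inner minimum. Keeping $u$ fixed while perturbing the points gives
$$\sum_i\langle-\nabla_if,y_i\rangle\le\max_{i\in I}\langle y_i,u\rangle\qquad\text{for all }y_1,\dots,y_m.$$
The right side is the support function of a simplex. Hence $\nabla_if=-\lambda_iu$, where $\lambda_i\ge0$, $\sum\lambda_i=1$, and $\lambda_i=0$ for $i\notin I$. In particular $\sum_i|\nabla_if|=1$ almost everywhere. The event $\mathcal A$ in (3.2) is symmetric in the points, so
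$$\mathrm P(\mathcal A)=m\,\mathrm E[|\nabla_mf|\mathbf 1_{\mathcal A}].$$

Fix $\sigma=(x_1,\dots,x_{m-1})$ and put $g(x)=f(\sigma,x)$. Let $\Sigma_s$ be the set of $x\in\operatorname{int}K$ such that $g(x)=s$, $(\sigma,x)\in\mathcal A$, and $f$ is differentiable at $(\sigma,x)$ with $\nabla_mf\neq0$. The coarea formula gives
$$\mathrm P(\mathcal A)=m\,\mathrm E\int_t^{t'}\mathcal H^{d-1}(\Sigma_s)\,ds.\tag{3.3}$$
All the sets $\Sigma_s$ are empty unless $\sigma$ misses a cap of volume greater than $v/2$.

*Step 2: The area of a level set.* Suppose that $\Sigma_s\ne\emptyset$. The set
$$D=\{y\in K:g(y)\le s\}=\{y\in K:\langle y,u\rangle\ge h_K(u)-s\text{ whenever }\xi_\sigma(u)>s\}$$
is a convex body. For $x\in\Sigma_s$, write $u_x=u(\sigma\cup\{x\})$. By Step 1, $-u_x$ is an outer normal of $D$ at $x$, and $\langle x,u_x\rangle=h_K(u_x)-s$. Thus $D$ lies in the closure of $Q(u_x,s)$, whose volume is at most $v$.

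Let $w_x$ be the vector from $x$ to a point of $K$ maximizing $\langle\cdot,u_x\rangle$. It is a chord of that closed cap, and $\langle w_x,u_x\rangle=s$. A convex body with a chord $w$ has volume at least $|w|/d$ times the area of its projection on $w^\perp$, by Steiner symmetrization. Cauchy's projection formula therefore yields
$$\int_{\partial D}|\langle w,\nu\rangle|\,d\mathcal H^{d-1}\le2dv\tag{3.4}$$
for every $w$ in the closure $\mathcal W$ of $\{w_x:x\in\Sigma_s\}$. Here $\nu$ is the unit normal of $\partial D$.

Choose a basis $w_1,\dots,w_k\in\mathcal W$ of the span of $\mathcal W$ whose parallelepiped has maximal volume (an Auerbach basis). By Cramer's rule, the coordinates of each $w_x$ in this basis lie in $[-1,1]$. Hence $s\le\sum_{i\le k}|\langle w_i,u_x\rangle|$ on $\Sigma_s$. Integrating and using (3.4), we get $s\,\mathcal H^{d-1}(\Sigma_s)\le2d^2v$.

Together with (3.3), this proves (3.2). Summing over $v\in2^{\mathbb Z}$ and using (3.1) gives the density bound. □

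### 3.3. A coupling

Set $X_i^*=X_i'$ if $X'_i\in K_n$. Otherwise let $X_i^*$ be a fresh uniform point of $K_n$. This produces a resample with the correct conditional law. Let $\mathcal B_U$ be the event that the pair $(M_U,u_U)$ differs for $S'_m$ and $S^*_{n,m}$.

**Proposition 3.2.** *Suppose that $b,L\ge1$ satisfy*
$$\big\|\,k|\Gamma_U(S_k)|\,\big\|_j\le b(L+j)\qquad(1\le k\le m,\ j\ge1).\tag{3.5}$$
*Then $\mathrm P(\mathcal B_U)\le CL^a(m/n)^{1-a}$, where $C$ depends only on $d$ and $b$. In particular, $\mathrm P(\mathcal B_U)\le C\beta$ for all $K$ and $U$, with $C$ depending only on $d$.*

*Proof.* Put $\sigma=S'_m\cap K_n$ and $J=\{i:X'_i\in\Gamma_U(\sigma)\}$. The set $\tau=\{X'_i:i\notin J\}$ contains $\sigma$ and misses $\Gamma_U(\sigma)$. By stability, $\Gamma_U(\tau)=\Gamma_U(\sigma)$. Thus all points indexed by $J$ lie in $\Gamma_U(\tau)\setminus K_n$. Summing over the possible sets $J$ gives
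$$\mathrm P(J\ne\emptyset)\le\sum_{j=1}^m\binom mj\,\mathrm E\,|\Gamma_U(S'_{m-j})\setminus K_n|^j .$$
The cap in each term is now independent of $S_n$. Its volume has $L^j$ norm at most $2b(L+j)/m$. This follows from (3.5) if $j\le m/2$, and is trivial otherwise. By Lemma B.2 and $\binom mj\le(em/j)^j$, the $j$th term is at most
$$\Big[C\Big(\frac mn\Big)^{1-a}\frac{(L+j)^a}{j}+C\frac mn\Big]^j\le\big[CL^a(m/n)^{1-a}\big]^j.$$
If the last bracket is at most $1/2$, summation gives the required bound on $\mathrm P(J\ne\emptyset)$. Otherwise the proposition is trivial.

If $J=\emptyset$, stability shows that $\mathcal B_U$ can occur only when a fresh point falls in $\Gamma_U(S'_m)$. For each $i$, this cap is missed by the $m-1$ points other than $X_i'$. The probability in question is therefore at most
$$\mathrm P(|K_n|<1/2)+2m\,\mathrm E|K\setminus K_n|\;\mathrm EW_{m-1}\le Cn^{a-1}\log m\le C(m/n)^{1-a}.$$
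The last assertion follows from (3.1), with $L=\log m$. □

## 4. Bootstrap consistency on arbitrary convex bodies

We begin with type I convergence.

**Theorem 4.1.** *For every convex body $K$ and all $d+1\le m\le n$, we have $R^{\rm I}_{n,m}(K)\le C\beta$. The same bound holds for the expected total variation distance between the conditional law of $H^{\rm I}$ and the law of $H(K,K_m)$.*

*Proof.* The variable $H'$ is independent of $S_n$, and $H^{\rm I}=H'$ outside $\mathcal B=\mathcal B_{\mathbb S}$. Apply Proposition 3.2. □

To pass to type II, we need the error of $K_n$ in only one direction, and that direction is independent of $S_n$.

**Theorem 4.2.** *For every convex body $K$ and all $d+1\le m\le n$,*
$$R^{\rm II}_{n,m}(K)\le C\Big(\frac{m(\log m)^{d-1}}{n}\Big)^{1/d},$$
*where $C$ depends only on $d$.*

*Proof.* For later use, suppose that $\alpha\in[3/2,d]$ and $b\ge1$ satisfy
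$$V(u,\eta t)\ge b^{-1}\eta^\alpha V(u,t)\qquad(u\in\mathbb S,\ t>0,\ 0<\eta\le1),\tag{4.1}$$
and let $C$ depend also on $b$. Shrinking a cap towards its top shows that (4.1) always holds with $\alpha=d$ and $b=1$.

Put $u'=u(S'_m)$. Outside $\mathcal B$ we have $H'-\xi_n(u')\le H^{\rm II}\le H'$. Hence
$$\mathrm E|G^{\rm II}_{n,m}(t)-G_m(t)|\le\mathrm P(\mathcal B)+\mathrm P\big(t<H'\le t+\xi_n(u')\big).\tag{4.2}$$
Set
$$\rho=m/n,\quad Y=m|\Gamma(S'_m)|,\quad Z=nV(u',\xi_n(u')),\quad \eta=\min\{1,\xi_n(u')/H'\}.$$
For every fixed $u$, the variable $V(u,\xi_n(u))$ is the minimum of $n$ independent uniform variables on $[0,1]$. Thus $Z$ is independent of $S'_m$, and $\mathrm EZ\le1$. By (4.1), $\eta^\alpha\le b\rho Z/Y$.

We claim that $\mathrm P(Y\le y)\le y$. For $0<y<1$, choose a highest cap among those of volume $y/m$. If $Y\le y$, its height is at least $H'$, so its closure contains a point of $S'_m$. This proves the claim. It follows that $\mathrm P(\eta>1/2)\le C\rho$.

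If $\eta\le1/2$ and the last event in (4.2) occurs, then $t>0$ and
$$0<\log(H'/t)\le2\eta\le2(b\rho Z/Y)^{1/\alpha}.$$
Condition on $Z$ and apply (3.2). The part of this event on which $y/2<Y\le y$ has probability at most
$$C\rho^{1/\alpha}y^{1-1/\alpha}\,\mathrm P(mW_{m-1}>y/2).$$
Sum over $y\in2^{\mathbb Z}$ with $y\le y_0$, where $y_0$ is a power of two or is infinite. By (3.1),
$$R^{\rm II}_{n,m}(K)\le\mathrm P(\mathcal B)+C\rho+\mathrm P(Y>y_0)+C\rho^{1/\alpha}\min\{y_0,\log m\}^{1-1/\alpha}.\tag{4.3}$$
Now take $\alpha=d$, $b=1$ and $y_0=\infty$, and use $\mathrm P(\mathcal B)\le C\beta\le C\theta$. □

## 5. The exact range of resample sizes

In Sections 5.1 and 5.2, constants may depend on $K$.

### 5.1. Uniform distribution on polytopes

**Theorem 5.1.** *Let $K$ be a polytope, and let $m\to\infty$ with $m\le n$. Each type of consistency holds if and only if $m/n\to0$.*

*Proof. Step 1: Sufficiency.* We verify (3.5) for $U=\mathbb S$ with $L=1$. In a fixed direction interior to the normal cone of a vertex, a cap of height $t$ has volume at most $Ct^d$. Therefore $\mathrm P(M(S_k)\le t)\le Ckt^d$.

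Let $x\ge1$, and suppose that $M(S_k)>t$ and $x<k|\Gamma(S_k)|\le2x$. The cap $\Gamma(S_k)$ contains a vertex of $K$ and a ball of radius $ct$, so its diameter is at most $Cx/(kt^{d-1})$. It thus lies in the set $A$ of points of $K$ within that distance of a vertex, and $k|A|\le Cx^d(kt^d)^{1-d}$. Choose $t$ with $kt^d=e^{-x/(6d^2)}$. Lemma B.1 gives
$$\mathrm P(x<k|\Gamma(S_k)|\le2x)\le Ce^{-x/(6d^2)}+Cx^{d^2}e^{-x/6}.$$
So $k|\Gamma(S_k)|$ has an exponential tail, uniformly in $k$, and (3.5) holds with $L=1$.

Proposition 3.2 now gives $R^{\rm I}_{n,m}(K)\le\mathrm P(\mathcal B)\le C(m/n)^{1-a}$. For type II, let $m/n\to0$ and then $y_0\to\infty$ in (4.3).

*Step 2: Necessity.* Pass to a subsequence on which $m/n$ is bounded below, and let constants depend on that bound. Let $K$ have $r$ vertices. If every vertex has a sample point within distance $t$, the Hausdorff error is at most $t$. Hence, for fixed $x\in(0,1)$,
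$$\liminf G_m(xm^{-1/d})\ge cx^{dr}.\tag{5.1}$$

Put a vertex at the origin, and let $T$ be the tangent cone there. Choose a ball $B(p,1)\subset\operatorname{int}T$ and distinct unit vectors $u_1,\dots,u_{r+1}$ interior to the normal cone. Put $p_i=p+u_i$. For a small $\gamma>0$, the balls $B(p_i,\gamma)$ lie in $T$, and $\langle y_i-y_j,u_i\rangle>\gamma$ whenever $i\ne j$, $y_i\in B(p_i,\gamma)$ and $y_j\in B(p_j,\gamma)$. The set
$$A=\{y\in T:\langle y-p_i,u_i\rangle\ge-2\gamma\text{ for some }i\}$$
is bounded. With probability bounded away from zero, $|K_n|\ge1/2$ and $n^{1/d}S_n$ has exactly one point in each $B(p_i,\gamma)$ and no other point in $A$.

On this event, the cap of $n^{1/d}K_n$ with direction $u_i$ and height $\gamma$ contains only one vertex. It is therefore a pyramid, and it lies in $A$. By homothety, for small $x$ the closed caps of $K_n$ with directions $u_i$ and height $xm^{-1/d}$ are disjoint and have volume at most $Cx^d/m$. The event $H^{\rm II}\le xm^{-1/d}$ requires a resampled point in each of them. Thus
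$$G^{\rm I}_{n,m}(xm^{-1/d})\le G^{\rm II}_{n,m}(xm^{-1/d})\le Cx^{d(r+1)}.$$
For a sufficiently small fixed $x$, comparison with (5.1) rules out both types of consistency. □

### 5.2. Uniform distribution on smooth bodies

**Theorem 5.2.** *Let $K$ be smooth. Then $R^{\rm I}_{n,m}(K)$ and $R^{\rm II}_{n,m}(K)$ are at most $C\beta$. Both have a positive lower limit along any sequence of pairs $m\le n$ with $m\to\infty$ and $\inf\beta>0$. Consequently, for $m\to\infty$ and $m\le n$, each type of consistency holds if and only if*
$$m(\log n)^{(d-1)/2}/n\to0.$$

*Proof.* By (A2), condition (4.1) holds with $\alpha=(d+1)/2$. The upper bounds follow from Theorem 4.1 and (4.3).

For the lower bound, assume $\beta\ge\beta_0>0$. We show that the resample leaves too many high caps empty. We use the notation $z(u)$, $\zeta(u,s)$, $\Pi(u,s)$, $A(u,s)$ of Appendix A, and put
$$L=\log m,\qquad w=(L/m)^{1/(d+1)},\qquad\delta=n^{-2/(d+1)}.$$
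Then $mw^{d-1}\delta=\beta$ and $\delta/w^2=\beta/L\to0$.

*Step 1: The upper tail of the true law.* By (3.1), we can fix $C_0$ so that $T=C_0w^2$ satisfies $\mathrm P(H'>T)\to0$. Suppose that $H'\le T$. Let $P=\operatorname{conv}S'_m$ and $u=u(S'_m)$. Some point of $P$ is within distance $H'$ of $z(u)$, and the only possible such point is $\zeta(u,H')$. So this point lies in the face of $P$ exposed by $u$.

That face is a facet. Otherwise it would also have a unit outer normal $v\ne u$. The rolling ball in (A1) would then give $\xi_{S'_m}(v)\ge r-(r-H')\langle u,v\rangle>H'$, which is impossible.

By the Blaschke–Petkantschin formula (A3), the pairs (normal $u$, depth $s$) of facets containing $\zeta(u,s)$ have intensity measure
$$\mu(du,ds)=\binom md(d-1)!\,I(u,s)\,(1-V(u,s))^{m-d}\,du\,ds.$$
Here $I(u,s)$ is the integral of the $(d-1)$-volume of $\operatorname{conv}\{x_1,\dots,x_d\}$ over those $(x_1,\dots,x_d)\in\Pi(u,s)^d$ whose hull contains $\zeta(u,s)$. By (A2), $I(u,s)\asymp s^{(d^2-1)/2}$. For a small fixed $c_0>0$, it follows that
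$$\mu(\mathbb S\times(c_0w^2,2c_0w^2])\ge c\,mw^2m^{-a/2}\to\infty.$$
Fix $\lambda\in(0,1)$, to be specified later. For large $m$, choose $t\in[c_0w^2,T]$ so that $\Omega=\mathbb S\times(t,T]$ has $\mu(\Omega)=\lambda$. Then
$$\mathrm P(H'>t)\le\lambda+o(1).\tag{5.2}$$
The estimates below are uniform on $\mathbb S\times[c_0w^2,T]$, so their constants do not depend on $\lambda$.

*Step 2: At equal heights, caps of $K_n$ are smaller on average.* Put $s^+=s+\xi_n(u)$. The cap of $K_n$ with direction $u$ and height $s$ has volume $V_n(u,s)=|Q(u,s^+)\cap K_n|$. Thus
$$m(V(u,s)-V_n(u,s))\ge \Delta(u,s):=m|Q(u,s)\setminus K_n|-m(V(u,s^+)-V(u,s)).$$
We claim that, for large $m$,
$$\mathrm E\Delta(u,s)\ge c\beta,\qquad\|\Delta(u,s)\|_2\le C\beta.\tag{5.3}$$

By (A2), uniformly in $u$,
$$\mathrm P(\xi_n(u)>\tau\delta)=(1-V(u,\tau\delta))^n\to\exp\Big(-\tfrac{2}{d+1}A_0(u)\tau^{(d+1)/2}\Big).$$
These probabilities are bounded by $\exp(-c\tau^{(d+1)/2})$. Hence all moments of $\xi_n(u)/\delta$ are bounded, and $\mathrm E\xi_n(u)/\delta$ converges uniformly to a continuous function $e(u)$.

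The ratio $A(u,s+h)/A(u,s)$ tends to one uniformly for $0\le h\le w\sqrt\delta$, and it is always at most $C(1+h/\delta)^{(d-1)/2}$. So $V(u,s^+)-V(u,s)$ has mean $A(u,s)\delta(e(u)+o(1))$ and $L^2$ norm at most $C\beta/m$. Together with Lemma B.2, this proves the second part of (5.3).

For the first part, fix $v\in\mathbb S$ and let $x=\zeta(v,\tau\delta)$. Certainly $x\notin K_n$ if $\xi_n(v)>\tau\delta$. For $1\le\tau\le2$, let $Q'$ be a closed cap whose base passes through $x$ and whose normal makes angle $\sqrt\delta$ with $v$. In the coordinates of (A2) with scale $\sqrt\delta$, its base has slope tending to one. Therefore
$$|Q'|\le C/n,\qquad |Q(v,\tau\delta)\setminus Q'|\ge c/n.$$
With probability at least some $c_*>0$, the sample misses $Q'$ and meets $Q(v,\tau\delta)$. In that case $x\notin K_n$ although $\xi_n(v)<\tau\delta$. Hence, for a large fixed $\tau_0$ and all large $n$,
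$$\int_0^{\tau_0}\mathrm P(\zeta(v,\tau\delta)\notin K_n)\,d\tau\ge e(v)+c_*/2.$$
Integrate this over $z(v)\in\partial K\cap Q(u,s-\tau_0\delta)$, using the normal coordinates of (A1). That surface has area at least $(1-o(1))A(u,s)$. Its normals are within $o(1)$ of $u$, and the points $\zeta(v,\tau\delta)$ involved all lie in $Q(u,s)$. We obtain
$$\mathrm E|Q(u,s)\setminus K_n|\ge A(u,s)\,\delta\,(e(u)+c_*/2-o(1)).$$
Since $mA(u,s)\delta\asymp\beta$, this proves (5.3).

*Step 3: The bootstrap intensity.* Put $N(u)=Q(u,2b_0T)$, with $b_0$ as in (A2). Call $u$ *regular* if
$$|N(u)\setminus K_n|\le(\beta/L)^{1/2}L/m.$$
By Lemma B.2, each $u$ is regular with probability at least $1-C(\beta/L)^{1/2}=1-o(1)$. Let $\Omega_0$ be the part of $\Omega$ where $u$ is regular.

For regular $u$ we have $\xi_n(u)=o(w^2)$, since $Q(u,\xi_n(u))$ misses $K_n$. Moreover, in the coordinates of (A2) with scale $w$, the set $N(u)\setminus K_n$ has volume $o(1)$. At least half of any ball centred outside $K_n$ lies outside $K_n$. So, in these coordinates, $K_n$ contains all of $N(u)$ except for points within $o(1)$ of its boundary. In particular, $K_n$ covers all but a fraction $o(1)$ of $\Pi(u,s^+)$.

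Fix $\varepsilon>0$. Give a facet of $K^*_{n,m}$ with outer normal $u$ the label $(u,s)$, where $s=\xi^*(u)-\xi_n(u)$. Call the facet *central* if it contains the $(d-1)$-ball of radius $\varepsilon w$ about $\zeta(u,s^+)$. Given $S_n$, the labels of central facets have intensity
$$\mu^*(du,ds)=\binom md(d-1)!\,\frac{I^*(u,s)}{|K_n|^d}\Big(1-\frac{V_n(u,s)}{|K_n|}\Big)^{m-d}du\,ds.$$
Here $I^*$ is defined like $I$, using simplices in $\Pi(u,s^+)\cap K_n$ that contain this ball.

The rescaled bases approach ellipsoids from a compact family. Hence $I^*/I\ge1-\gamma_\varepsilon-o(1)$ on $\Omega_0$, where $\gamma_\varepsilon\to0$ as $\varepsilon\to0$. With probability tending to one we have $|K_n|\ge1-L^{-2}$. Since $V$ and $V_n$ are $O(L/m)$ on $\Omega_0$, we then get
$$\mu^*(\Omega_0)\ge(1-\gamma_\varepsilon-o(1))\int_{\Omega_0}e^{\Delta}\,d\mu\ge(1-\gamma_\varepsilon-o(1))\big(\mu(\Omega_0)+\lambda\bar\Delta\big),$$
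where $\bar\Delta=\lambda^{-1}\int_{\Omega_0}\Delta\,d\mu$.

By (5.3) and the Cauchy–Schwarz inequality, $\mathrm E\bar\Delta\ge c\beta$ and $\|\bar\Delta\|_2\le C\beta$. A second application of that inequality gives $\mathrm P(\bar\Delta\ge c\beta/2)\ge c^2/(4C^2)$. Also $\mu(\Omega_0)\to\lambda$ in probability. We can therefore fix $\varepsilon>0$, $p>0$ and $\kappa\in(0,1)$, none depending on $\lambda$, such that for large $m$,
$$\mathrm P\big(\mu^*(\Omega_0)\ge(1+\kappa)\lambda,\ |K_n|\ge1-L^{-2}\big)\ge p.\tag{5.4}$$

*Step 4: Central facets do not cluster.* Fix $S_n$ in the event (5.4), and choose $\Omega_1\subset\Omega_0$ with $\mu^*(\Omega_1)=(1+\kappa)\lambda$. Consider only central facets with labels in $\Omega_1$. Call two of them *neighbours* if the closed caps that they cut from $K$ intersect.

Take two neighbours with normals $u,u'$, centres $\zeta,\zeta'$ and caps $Q,Q'$. By (A2), $Q'\subset N(u)$, and the angle $\phi>0$ between the normals is $O(w)$. Centrality gives
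$$\langle\zeta'-\zeta,u'\rangle\ge\varepsilon w\sin\phi,\qquad g:=\langle\zeta-\zeta',u\rangle\ge\varepsilon w\sin\phi.$$
The two left sides sum to at most $\langle z(u')-z(u),u'-u\rangle\le C\phi^2$. Thus $\phi\ge c\varepsilon w$ and $g\ge c\varepsilon^2w^2$. Shrinking $Q'$ about $\zeta'$ by the factor $g/(g+s^+)\ge c\varepsilon^2$ produces a subset of $Q'\setminus Q$. As $u$ is regular,
$$|(Q'\setminus Q)\cap K_n|\ge c_\varepsilon L/m.$$

Condition on $d$ specified points forming the first facet. The other $m-d$ points are then i.i.d. uniform on $K_n\setminus Q$. By Lemma B.1 applied with the set $N(u)$, the facet has a neighbour with probability at most $CL^de^{-c_\varepsilon L/6}=o(1)$. So the number $N_0$ of facets without neighbours has conditional mean $(1+\kappa)\lambda-o(1)$.

Two facets that are not neighbours have disjoint vertex sets and disjoint caps. If those caps have resampling probabilities $q,q'=O(L/m)$, then
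$$(1-q-q')^{m-2d}\le(1+o(1))(1-q)^{m-d}(1-q')^{m-d}.$$
Hence $\mathrm E[N_0(N_0-1)\mid S_n]\le(1+o(1))(1+\kappa)^2\lambda^2$. Now $N_0\ge1$ implies $H^{\rm II}>t$, and $\mathbf 1(N_0\ge1)\ge N_0-N_0(N_0-1)/2$. Therefore
$$\mathrm P(H^{\rm I}>t\mid S_n)\ge\mathrm P(H^{\rm II}>t\mid S_n)\ge(1+\kappa)\lambda-2\lambda^2-o(1).$$
Take $\lambda=\kappa/4$. By (5.2) and (5.4), both errors have lower limit at least $p\kappa^2/8$. □

**Remark 5.1.** In the plane, the condition $m=o(n^{2/3})$ of Qi and Zarepour is thus replaced by the exact condition $m=o(n/\sqrt{\log n})$. The usual rule $m=o(n)$ is not sufficient for any smooth body.

### 5.3. The worst case over all convex bodies

Bodies with many congruent corners are harder than either of the preceding classes.

**Proposition 5.1.** *Let $K_0=P+B(0,r)$, where $P$ is a polytope and $r>0$. There are convex bodies $K^{(m)}\to K_0$ such that, for $K=K^{(m)}$, all $m\ge m_0(K_0)$ and all $n\ge m$,*
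$$\sup_t\big(\mathrm EG^{\rm II}_{n,m}(t)-G_m(t)\big)\ge c\min\{1,\theta\}-C\beta.\tag{5.5}$$
*The constants $c,C$ depend only on $d$.*

*Proof.* In this proof, *mass* means volume divided by $|K|$.

*Step 1: Construction.* Put a vertex of $P$ at the origin. Let $\varphi=m^{-1/(d+2)}$ and $N=\lfloor\varphi^{-1/2}\rfloor$. For large $m$, the normal cone at this vertex contains $N$ disjoint spherical caps of angular radius $2\varphi$, with centres $e_1,\dots,e_N$. Set
$$z_i=re_i/\cos\varphi,\qquad K=K^{(m)}=\operatorname{conv}(K_0\cup\{z_1,\dots,z_N\}).$$
Then $h_K(u)=\langle z_i,u\rangle$ when $u$ is within angle $\varphi$ of $e_i$, and $h_K=h_{K_0}$ in all other directions.

Near $z_i$, write points as $z_i-he_i+y\cot\varphi$ with $y\perp e_i$. For $h\le r\varphi^2/4$, the body coincides with the cone $\{|y|\le h\}$, and these $N$ tips are disjoint. The part $\{h<t\}$ of the cone has mass $\omega t^d$, where $\omega\asymp\varphi^{1-d}$ with constants depending on $K_0$.

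The directions within angle $\varphi$ of $e_i$ are $u=(e_i+q\tan\varphi)/\ell_q$, where $q\perp e_i$, $|q|\le1$ and $1\le\ell_q\le2$. In such a direction, the point $(h,y)$ lies at depth
$$(h-\langle q,y\rangle)/\ell_q.\tag{5.6}$$
Let $U_i$ be the set of these directions with $|q|\le q_0$, where $q_0<1$ is chosen in Step 2. Let $U_0$ be the closure of the set of all remaining directions.

*Step 2: The law of the maximum.* Consider a Poisson process of intensity $m/|K|$ on the infinite cone, with depths given by (5.6). The event $M_{U_i}>t$ depends only on points with $h\le2t/(1-q_0)$. By scaling, for fixed $\varphi$ and $q_0$ its probability depends on the intensity and on $t$ only through $x=m\omega t^d$. Denote this continuous function by $\psi(x)$.

Taking $q=0$ gives $\psi(x)\ge e^{-x}$. A single point with $h<t/2$ rules the event out. Superposing an independent Poisson process therefore gives
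$$\psi(x+x')\le\psi(x)\exp(-2^{-d}x').$$
Define $x_0<x_1$ by $N\psi(x_0)=2$ and $N\psi(x_1)=1$, and let $t_0<t_1$ be the corresponding heights. Then
$$\log(N/2)\le x_0<x_1\le2^d\log N,\qquad x_1-x_0\le2^d\log2.$$
It follows that
$$t_1-t_0\le Ct_0/\log m,\qquad t_1=o(\varphi^2),\qquad mt_0^{(d+1)/2}/\log m\to\infty.\tag{5.7}$$

We next show that all caps $Q(u,t_0)$ with $u\in U_0$ have mass at least $9d(\log m)/m$ for large $m$. If $h_K(u)=h_{K_0}(u)$, this follows from (5.7), because a ball of radius $r$ in $K$ touches the supporting hyperplane. If $q_0\le|q|\le1$, then for any fixed $R$ the cap eventually contains
$$\{|y|\le h\le Rt_0,\ h-\langle q,y\rangle<t_0\}.$$
This set has mass $v(R,|q|)x_0/m$. The function $v$ is continuous, depends only on $d$, and satisfies $v(R,1)\to\infty$ as $R\to\infty$. Since $x_0\ge\log(N/2)$, it suffices to choose $R$ large and then $q_0$ close to one, both depending only on $d$. By (3.1), $\mathrm P(M_{U_0}(S'_m)>t_0)\to0$.

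The union of the $N$ regions $\{h\le2t_1/(1-q_0)\}$ has mass $o(1)$. The restriction of $S'_m$ to it is thus within $o(1)$ of a Poisson process in total variation. Here we use that the distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ is at most $p$ (Barbour and Hall (1984)).

Let $\mathcal E$ be the event that, for some $i\ge1$,
$$t_0<M_{U_i}(S'_m)\le t_1,\qquad M_{U_j}(S'_m)\le t_0\quad\text{for all }j\in\{0,\dots,N\}\setminus\{i\}.$$
We conclude that $\mathrm P(\mathcal E)=(1-2/N)^{N-1}+o(1)\to e^{-2}$.

*Step 3: The bootstrap loses height at the corner.* Define $\delta$ by $n\omega\delta^d=1$. Then $c\theta/\log m\le\delta/t_0\le1$. By (5.7), the interval $(t_0,t_1]$ is covered by at most $1+C/\theta$ consecutive intervals of length $\delta$. So some $t\ge t_0$ satisfies
$$\mathrm P(\mathcal E,\ t<H'\le t+\delta)\ge c\min\{1,\theta\}.$$
Intersect this event with the event that $S_n$ misses $\{h\le2\delta/(1-q_0)\}$ at the corner $i$ singled out by $\mathcal E$. Call the result $\mathcal E'$. That region has mass $C/n$, so independence gives $\mathrm P(\mathcal E')\ge c\min\{1,\theta\}$. On $\mathcal E'$ we have $\xi_n\ge\delta$ throughout $U_i$.

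On $\mathcal E'\setminus\mathcal B$, it follows that $\xi^*-\xi_n\le H'-\delta\le t$ on $U_i$. If nevertheless $H^{\rm II}>t$, then $M_{U_j}(S^*_{n,m})>t$ for some $j\ne i$. Form a random union $U$ by selecting each of $U_0,\dots,U_N$ independently with probability $1/2$. With probability $1/4$, index $j$ is selected and $i$ is not, and then $\mathcal B_U$ occurs. Proposition 3.2 therefore gives
$$\mathrm P(\mathcal E',\ H^{\rm II}>t)\le C\beta.$$
Thus $\mathrm P(H^{\rm II}\le t<H')\ge c\min\{1,\theta\}-C\beta$. On the other hand, $\mathrm P(H'\le t<H^{\rm II})\le\mathrm P(\mathcal B)\le C\beta$. Subtracting proves (5.5). □

**Theorem 5.3.** *There are $c,C,m_0$, depending only on $d$, such that for $m_0\le m\le n$,*
$$c\min\{1,\theta\}\le\sup_KR^{\rm II}_{n,m}(K)\le C\min\{1,\theta\},$$
*where the supremum is over all convex bodies in $\mathbb R^d$. Moreover, let $m=m(n)\to\infty$ with $m\le n$.*

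1. *Type I consistency holds for every convex body if and only if $m(\log n)^{(d-1)/2}/n\to0$.*
2. *Type II consistency holds for every convex body if and only if $m(\log n)^{d-1}/n\to0$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, fix one $K_0$ in Proposition 5.1. That proposition suffices when $\beta\le\varepsilon_0\min\{1,\theta\}$, for a small $\varepsilon_0$ depending on $d$. Since $\beta=\theta^{2d/(d+1)}(\log m)^{-a}$, this covers all pairs with $\theta\le1$ and $m$ large. The remaining pairs have $\beta>\varepsilon_0$. For these, the error for a ball is bounded below once $m$ is large, since otherwise some sequence of pairs would contradict Theorem 5.2.

Assertion 1 follows from Theorems 4.1 and 5.2. Sufficiency in assertion 2 follows from Theorem 4.2.

For necessity in assertion 2, suppose that $\theta\ge\theta_0$ infinitely often, where $0<\theta_0\le1$. We need a single body on which the scheme fails. If $\beta\not\to0$, a ball will do. So assume $\beta\to0$.

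Let $D_n(K)$ be the Kolmogorov distance between the unconditional laws of $H^{\rm II}$ and $H(K,K_m)$. Then $D_n(K)\le R^{\rm II}_{n,m}(K)$. Both laws depend weakly continuously on $K$, so $D_n$ is lower semicontinuous. With $c$ as in (5.5), the sets
$$\mathcal O_k=\{K:D_n(K)>c\theta_0/2\text{ for some }n\ge k\}$$
are therefore open. They are dense by Proposition 5.1, because bodies of the form $P+B(0,r)$ are dense. The space of convex bodies is locally compact, so Baire's theorem shows that $\bigcap_k\mathcal O_k$ is dense. Type II consistency fails for every body in this intersection. □

## 6. An application to confidence regions

The bootstrap estimates the error law at size $m$, whereas a confidence region needs it at size $n$. For smooth bodies we may now take $m$ within a logarithmic factor of $n$. Under a limit law of the usual form, this allows extrapolation without estimating any constant that depends on $K$.

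**Example 6.1.** Let $K$ be smooth, and put $T_k=(k/\log k)^{2/(d+1)}H(K,K_k)$. Assume that, for some constants $b_1,b_2$, the variables
$$(T_k-b_1)\log k-b_2\log\log k$$
converge to a continuous law. For $d=2$, this is the limit theorem of Bräker et al. (1998) when the logarithmic exponent in their curvature condition is constant; see (2.8)–(2.9) of Qi and Zarepour (2019).

Take $m=\lfloor n/(\log n)^d\rfloor$ and $\gamma\in(0,1)$. Let $q^*$ be the $(1-\gamma)$-quantile of $G^{\rm II}_{n,m}$, and put
$$\hat r=\Big(\frac{m\log n}{n\log m}\Big)^{2/(d+1)}q^*.$$
We show that $\mathrm P(K\subset K_n+B(0,\hat r))\to1-\gamma$.

For each fixed $y$,
$$(y+b_2\log\log m)\frac{\log n}{\log m}-b_2\log\log n\to y.$$
Hence the Kolmogorov distance between the laws of $T_m$ and $T_n$ tends to zero. Theorem 5.2 gives $G_m(q^*)\to1-\gamma$ in probability, and so $G_n(\hat r)\to1-\gamma$ in probability. The claim follows because $G_n(H(K,K_n))$ is uniform on $[0,1]$.

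## Appendix A. Standard geometric facts

See Schneider (2014) for background on (A1) and (A2), and Schneider and Weil (2008) for (A3).

Let $K$ be smooth with volume one. Let $z(u)$ be its boundary point with outer normal $u$, and put $\zeta(u,s)=z(u)-su$. Let $\Pi(u,s)$ be the base of the cap $Q(u,s)$, and let $A(u,s)=\partial_sV(u,s)$ be its area.

**(A1)** The map $z$ is Lipschitz. There is $r>0$ such that $B(\zeta(u,r),r)\subset K$ for all $u$. The map $(z(u),s)\mapsto\zeta(u,s)$ is injective on $\partial K\times[0,r)$, with Jacobian $1+O(s)$.

**(A2)** Put the origin at $z(u)$. Divide the coordinate along $u$ by $w^2$ and the other coordinates by $w$. As the scale $w$ tends to zero, the image of $K$ converges on bounded sets to the osculating paraboloid, uniformly in $u$.

In particular, $s^{-1/2}(\Pi(u,s)-\zeta(u,s))$ converges uniformly, as $s\to0$, to a centred ellipsoid. This ellipsoid depends continuously on $u$, and we denote its area by $A_0(u)>0$. For all $s>0$,
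$$A(u,s)\le Cs^{(d-1)/2},\qquad V(u,s)\asymp\min\{1,s^{(d+1)/2}\}.$$
If two closed caps with normals $u,u'$ and heights at most $s$ intersect, then $|u-u'|\le C\sqrt s$ and both lie in $Q(u,b_0s)$. Here $C$ and $b_0\ge2$ depend on $K$.

**(A3)** Parametrize $d$ points of $\mathbb R^d$ by an oriented hyperplane through them, with normal $u$ and offset $s$, and by their positions in that hyperplane. Lebesgue measure, summed over the two orientations, becomes
$$(d-1)!\,\operatorname{vol}_{d-1}(\operatorname{conv}\{x_1,\dots,x_d\})\,dx_1\cdots dx_d\,ds\,du.$$

## Appendix B. Two lemmas

The first lemma is a local form of the $\varepsilon$-net argument of Haussler and Welzl (1987).

**Lemma B.1.** *Take $k$ i.i.d. points with law $\pi$ on $\mathbb R^d$, and a Borel set $A$. The probability that some open half-space $F$ has $\pi(F\cap A)\ge x/k$, while $F\cap A$ contains none of the points, is at most $C(1+k\pi(A))^de^{-x/3}$.*

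*Proof.* We may assume $x\ge8$. On the event in question, a second independent sample of size $k$ puts at least $x/2$ points in $F\cap A$ with probability at least $1/2$, by Chebyshev's inequality.

Condition on the pooled sample, and let $N$ be the number of its points in $A$. Half-spaces cut out at most $2(N+1)^d$ subsets of these points. A given subset of size at least $x/2$ belongs entirely to the second sample with probability at most $2^{-x/2}\le e^{-x/3}$. Finally, $\mathrm E(N+1)^d\le C(1+k\pi(A))^d$. □

**Lemma B.2.** *If $|K|=1$ and $A\subset K$ is convex, then for all $j\ge1$,*
$$\big\|\,|A\setminus K_n|\,\big\|_j\le C\big(|A|^an^{a-1}+j/n\big).$$

*Proof.* We may assume $|A|>0$. Condition on the number $N$ of sample points in $A$. If $N\ge n|A|/2$, apply (2.1) to the closure of $A$. The conditional $L^j$ norm is at most $C|A|(N^{a-1}+j/N)$, which is of the required order. The event $N<n|A|/2$ has probability at most $e^{-n|A|/8}$. Its contribution to the norm is at most $|A|e^{-n|A|/(8j)}\le8j/n$. □
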